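# From Stateful to Stateless Local Fixed-Point Methods: When Communication Acceleration Needs Client Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek the fixed point of an average of $(1-1/\kappa)$-contractive operators held by different clients. Local steps are known to reduce the number of communication rounds from order $\kappa$ to order $\sqrt\kappa$ if every client keeps a control variate throughout training. In cross-device federated learning, a client may be seen only once. We study whether the speedup survives without client memory, and find that the answer depends on where the operators contract.

If they contract only relative to the solution, as assumed in existing analyses, it does not. Stateless span methods that broadcast $k$ vectors per round have round complexity $\tilde\Theta(\kappa/k+\sqrt\kappa)$.

If they contract everywhere, $O(\log\kappa)$ vectors suffice. For every $\delta>0$, we give a method with ordinary local steps that takes $O(\kappa^{1/2+\delta}\log(1/\varepsilon))$ rounds, draws fresh clients in every round, and contacts the statistically optimal number of clients. With full participation and unlimited local computation, a second method replaces $\kappa^\delta$ by a polylogarithmic factor.

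## 1 Introduction

Malinovsky et al. (2020) model federated learning as the search for a fixed point $x^\star$ of

$$\mathcal T=\frac1M\sum_{i=1}^M\mathcal T_i,$$

where $\mathcal T_i:\mathbb R^d\to\mathbb R^d$ is the computation available to client $i$. In their methods, clients iterate their own operators and a server averages the results. These methods are *stateless*: a client needs only its operator and the latest broadcast. They are also biased. For $(1-1/\kappa)$-contractions, their Theorem 2.14 places the limit within distance $\kappa\sigma$ of $x^\star$, where

$$\sigma^2=\frac1M\sum_{i=1}^M\|x^\star-\mathcal T_i(x^\star)\|^2 .$$

Control variates remove the bias (Karimireddy et al., 2020a). ProxSkip (Mishchenko et al., 2022) showed that they also give convergence in $\tilde O(\sqrt\kappa)$ rounds, and Zhang et al. (2024) extended this to operators that are not gradients. However, the control variate of a client depends on the whole history of the run. Such methods do not apply when clients are transient (Karimireddy et al., 2020b). Stateless corrections exist, but their gains rely on similar Hessians (Karimireddy et al., 2020b) or on small-stepsize expansions of the bias (Mangold et al., 2024).

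For gradient steps, the server can reach $\sqrt\kappa$ by Nesterov's acceleration, with no client memory. For general contractions, the server alone cannot beat order $\kappa$ (Park & Ryu, 2022). So the fixed-point setting isolates the following question: *do local steps save communication by themselves, or only together with client memory?*

### 1.1 Contributions

In one *round*, the server sends vectors and scalars to a cohort of clients and receives the average of their replies. Stateless clients then erase everything they computed. Let $\kappa\ge3$ and $\chi=1-1/\kappa$. We consider two assumptions, of which the first implies the second.

**Assumption 1.1.** For all $i,x,y$, we have $\|\mathcal T_i(x)-\mathcal T_i(y)\|\le\chi\|x-y\|$.

**Assumption 1.2.** $\mathcal T$ has a fixed point $x^\star$, and the same inequality holds for $y=x^\star$ and all $i,x$.

ProxSkip is accelerated under Assumption 1.2 (Zhang et al., 2024, Corollary 3.6). We show that the two assumptions behave very differently for stateless clients. The table omits factors logarithmic in $\kappa$ and in the accuracy from the round counts.

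| Result | Assumption | Client memory | Vectors per broadcast | Rounds |
|---|---|---|---|---|
| Iterating $\mathcal T$ | 1.2 | no | $1$ | $\kappa$ |
| ProxSkip | 1.2 | yes | $1$ | $\sqrt\kappa$ |
| Theorem 2.1 | 1.1 | no | $O(\log\kappa)$ | $\kappa^{1/2+\delta}$ |
| Theorem 3.1 (unlimited local work) | 1.1 | no | $O(\log\kappa)$ | $\sqrt\kappa$ |
| Theorems 4.1–4.3 (tight for span methods) | 1.2 | no | $k$ | $\kappa/k+\sqrt\kappa$ |

To our knowledge, no earlier stateless method improves on order $\kappa$ broadcast vectors in total for arbitrarily heterogeneous contractions. Theorem 2.1 does so in a single pass over a sampled population, with a number of client contacts that is optimal up to a constant.

### 1.2 Mathematical Background

Set $g_i=\mathrm{Id}-\mathcal T_i$. Under Assumption 1.1, $g_i$ is a 2-Lipschitz bijection with a Lipschitz inverse. Expanding the contraction inequality gives

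$$2\langle g_i(x)-g_i(y),x-y\rangle\ge\tfrac1\kappa\|x-y\|^2+\|g_i(x)-g_i(y)\|^2.\tag{1}$$

For a family $h=(h_1,\dots,h_M)$, we write $\bar h=\frac1M\sum_ih_i$ and $\|h\|^2=\frac1M\sum_i\|h_i\|^2$. A vector of $\mathbb R^d$ is identified with a constant family when needed, and $g(p)=(g_i(p_i))_i$.

We work in $\mathcal H=\mathbb R^d\times(\mathbb R^d)^M$, with $\|(x,h)\|^2=\|x\|^2+\|h\|^2$. An element $c\in\mathcal H$ has a server part $c_0$ and client parts $c_1,\dots,c_M$. Given $\gamma>0$, we set $A_i=\gamma g_i$ and

$$B(x,h)=\big(\bar h,\ (A_i^{-1}h_i-x)_i\big),\qquad Z(x)=\big(x,(A_ix)_i\big).$$

The operator $B$ is monotone and continuous, and it vanishes at $z^\star=Z(x^\star)$. By Minty's theorem, $J_s=(\mathrm{Id}+sB)^{-1}$ and $(\mathrm{Id}+sA_i^{-1})^{-1}$ are everywhere defined and nonexpansive for all $s>0$ (Bauschke & Combettes, 2017, Chapter 23).

## 2 A Stateless Fixed-Point Method with Local Steps

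Iterating $J_t$ is the proximal method of multipliers (Rockafellar, 1976). After many iterations, its control variates depend on many server vectors. After *one long step* $(x,h)=J_s(c)$, however, client $i$ can recover $h_i$ from $c_i$ and the single vector $x$, by solving

$$h_i+sA_i^{-1}h_i=c_i+sx.$$

So we compute one long step from several shorter ones, discard their history, and apply this idea recursively. The organization recalls checkpointing (Bennett, 1989) and recursive preconditioning (Cohen et al., 2017). The mean estimates use nested variance reduction (Zhou et al., 2018).

Fix an integer $K\ge2$ and set

$$\theta=\frac1{16K},\qquad \eta=\frac1{700K^3},\qquad n=1+\lceil2K\ln(96K^2)\rceil,\qquad s_\ell=\frac\theta2K^\ell .$$

Cohorts are sampled uniformly with replacement, independently of the past.

---

**Algorithm 1: Stateless local fixed-point method**

**Procedure** $\mathrm{Solve}_\ell(c,z,u)$, where $c\in\mathcal H$, $z=(x,h)\in\mathcal H$ and $u\in\mathbb R^d$.

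If $\ell=0$, return $c_0-s_0u$. Otherwise, set $t=s_{\ell-1}$ and $z^0=z$, and write $z^\nu=(x^\nu,h^\nu)$. For $\nu=0,\dots,n-1$:

1. Communicate with $\lceil t^2/\eta^2\rceil$ clients. Let $u^\nu$ be $u$ plus the cohort average of $h_i^\nu-h_i$.
2. Set $c^\nu=\big(c+(K-1)z^\nu\big)/K$ and $x^{\nu+1}=\mathrm{Solve}_{\ell-1}(c^\nu,z^\nu,u^\nu)$.
3. Define $h_i^{\nu+1}$ by $\lceil(1+\gamma/t)\ln(1/\theta)\rceil$ local steps, started at $h_i^\nu$, of the map
$$a\mapsto\frac{\gamma}{\gamma+t}\Big(c_i^\nu+tx^{\nu+1}-t\,\mathcal T_i\big(x^{\nu+1}+(c_i^\nu-a)/t\big)\Big).$$

Return $x^n$.

**Main loop.** Given $\hat x^0$, $S$ and $\varepsilon$, for $j=0,\dots,\lceil\log_2(S/\varepsilon)\rceil-1$:

1. Set $N_j=\min\{2^j,\sqrt\kappa\}$ and $\gamma=\kappa/N_j$. Let $L$ be minimal with $s_L\ge128N_j$.
2. If $2^j<2\sqrt\kappa$ (a *cold* stage), set $z=(\hat x^j,0)$ and $u=0$.
3. Otherwise (a *warm* stage), set $z=Z(\hat x^j)$. Let $u$ be the average of $A_i\hat x^j$ over $\lceil4^js_L^2/\kappa\rceil$ clients.
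4. Set $\hat x^{j+1}=\mathrm{Solve}_L(z,z,u)$.

---

The client parts are defined for all $i$, but nobody stores them. In each round, the server broadcasts $\hat x^j$, the loop counters, and the vectors $x^1,\dots,x^\nu$ of every *unfinished* call. A contacted client recomputes its parts from the outermost call inward, and returns one vector. Nothing internal to a finished call is needed again.

**Theorem 2.1 (Acceleration in a single pass).** *Suppose that Assumption 1.1 holds. Let $S\ge\max\{\kappa\sigma,\|\hat x^0-x^\star\|\}$ and $0<\varepsilon\le S/2$, and set*

$$N=\min\{S/\varepsilon,\sqrt\kappa\},\qquad R^\star=\sqrt\kappa\,\ln\Big(1+\frac{S}{\varepsilon\sqrt\kappa}\Big).$$

*Fix $\delta\in(0,1)$ and choose $K$ such that $n\le K^{1+\delta}$. Then the output $\hat x$ of Algorithm 1 satisfies $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon^2$. With constants depending only on $\delta$, the method uses:*

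*(i) $O(N^\delta R^\star)$ rounds;*

*(ii) $O(\log N)$ vectors per broadcast and one vector per reply;*

*(iii) $O(S^2/\varepsilon^2)$ client contacts in total;*

*(iv) $O(N^\delta\kappa\log(S/\varepsilon))$ sequential evaluations of local operators.*

No bound depends on $M$ or $d$. Theorem 4.3 shows that (iii) is optimal, and that (i) is optimal among span methods up to the factor $N^\delta$. The hidden constants are large, and we make no claim about practical performance.

**Remark 2.2 (Full participation).** If all averages are exact, every stage can be warm, with $N_j=\sqrt\kappa$. The same proof shows that each stage halves $\|Z(\hat x^j)-z^\star\|$. So $O\big(\kappa^{(1+\delta)/2}\log(\kappa\|\hat x^0-x^\star\|/\varepsilon)\big)$ rounds suffice, whatever the value of $\sigma$.

## 3 A Stateless Method with Polylogarithmic Overhead

Algorithm 1 loses a constant factor at each level of its recursion, which causes the factor $N^\delta$. We now shorten the history almost without loss. The key observation is that replacing two steps by one equally good step is a *convex minimization* problem, even though the operators are not gradients. The server can solve this problem by Nesterov's method, without further recursion.

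We use a strengthened form of the function of Fitzpatrick (1988):

$$F_i(p,a)=\sup_{q\in\mathbb R^d}\Big\{\langle q,a\rangle+\langle p-q,A_iq\rangle+\frac{\gamma}{2\kappa}\|p-q\|^2+\frac1{2\gamma}\|a-A_iq\|^2\Big\}.$$

It is convex and lower semicontinuous, and (1) gives $F_i(p,A_ip)\le\langle p,A_ip\rangle$. For a triple $w=(x,p,a)$, made of a vector and two families, we define

$$y(w)=(x,a)\in\mathcal H,\qquad v(w)=(\bar a,\,p-x)\in\mathcal H.$$

---

**Algorithm 2: Stateless method with merged steps** (full participation)

Given $L\ge1$, set $\tau=1/(8L)$, $r=1-\tau$ and $t_\ell=\frac12(2r^2)^\ell$.

**Procedure** $\mathrm{Step}_0(c)$. Client $i$ solves $A_ip_i+\frac12(p_i-c_0)=c_i$ and sends $a_i=A_ip_i$. Return $(c_0-\bar a/2,\,p,\,a)$.

**Procedure** $\mathrm{Step}_{\ell+1}(c)$. Set $t=t_\ell$, $b=2rt$, $e=2\tau/(3t)$ and $\Lambda=1+b/e$.

1. Compute $w^1=\mathrm{Step}_\ell(c)$ and then $w^2=\mathrm{Step}_\ell\big(c-rt\,v(w^1)\big)$. Let $x$ be the average of their first components.
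2. For $\lambda\in\mathbb R^d$, let $(p_i(\lambda),a_i(\lambda))$ be the minimizer of
$$2F_i(p,a)-2\langle c_i,p\rangle+2\langle b\lambda-c_0,a\rangle+b\|p-x\|^2+e\|a-c_i\|^2.\tag{2}$$
3. Starting from $\lambda=0$, run $\lceil\sqrt\Lambda\ln(8\Lambda^3/\tau)\rceil$ iterations of Nesterov's method for 1-strongly convex, $\Lambda$-smooth functions, with gradient $\lambda-\bar a(\lambda)$.
4. Communicate $\bar a(\lambda)$ at the final $\lambda$, and return $(x,p(\lambda),a(\lambda))$.

**Main loop.** Use the stages, the values $N_j,\gamma$ and the points $z$ of Algorithm 1. Take $L=\lceil\log_2(400N_j)\rceil+2$, and let $\hat x^{j+1}$ be the first component of $\mathrm{Step}_L(z)$.

---

The binary recursion follows the merging pattern of Bentley & Saxe (1980). As before, the families are recomputed on demand and never stored.

**Theorem 3.1 (Polylogarithmic overhead).** *Suppose that Assumption 1.1 holds, and let $S,\varepsilon,N,R^\star$ be as in Theorem 2.1. Algorithm 2 is deterministic and stateless, and returns $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon$. It uses $O(R^\star\log^{5/2}N)$ rounds, $O(\log N)$ vectors per broadcast, and one vector per reply.*

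**Remark 3.2 (Local computation).** Problem (2) involves only the operator of client $i$, but we do not bound the cost of solving it. Theorem 3.1 is a statement about communication. Both algorithms commute with orthogonal changes of basis, so neither packs several vectors into the digits of one.

## 4 Lower Bounds and the Need for Memory

A *span method* starts at $\hat x^0=0$, contacts all clients in each round, and obeys the following rules.

- The broadcast vectors and the output lie in the span of the averages received so far. The server may randomize and may send arbitrary scalars.
- A client starts with the span of the broadcast vectors. Any finite number of times, it evaluates $\mathcal T_i$ at a point of its span and adjoins the result.
- The client returns a finite list of vectors from its span. The server receives the average of these lists.
- All clients run the same deterministic program. Its coefficients may depend on the broadcast scalars and on inner products of the vectors held.

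A method *with memory* also lets clients keep their vectors between rounds. The two methods of Malinovsky et al. (2020) are stateless span methods, and so is Algorithm 1 with full participation. ProxSkip is a span method with memory.

**Theorem 4.1 (Memory is necessary under Assumption 1.2).** *Let $1\le k\le\kappa/160$ and $0<\varepsilon\le1/16$. There are two operators satisfying Assumption 1.2 with the following property. Every run of a stateless span method that broadcasts at most $k$ vectors per round and achieves $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$ has more than*

$$\Big\lfloor\frac{\kappa}{160k}\Big\rfloor\Big(\Big\lfloor\log_4\frac1\varepsilon\Big\rfloor-1\Big)$$

*rounds.*

Thus rounds times broadcast size is $\Omega(\kappa\log(1/\varepsilon))$. Iterating $\mathcal T$ already achieves this product, so no number of local steps improves its order. The whole tradeoff is attained up to logarithms.

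**Theorem 4.2 (Matching upper bound).** *Suppose that Assumption 1.2 holds. Let $k\ge1$, $0<\varepsilon<1$ and $\Gamma=\ln(30\kappa/\varepsilon^2)$. There is a stateless span method with at most $k$ vectors per broadcast and $O(\kappa\Gamma^2/k+\sqrt\kappa\,\Gamma)$ rounds that achieves $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$ with probability at least $1/2$.*

The last result uses standard constructions, following Nesterov (2004) and Arjevani & Shamir (2015), to show how close Theorem 2.1 is to optimal.

**Theorem 4.3 (Lower bounds under Assumption 1.1).** *Let $0<\varepsilon\le S/2$. Consider all instances, of any dimension and population size, that satisfy Assumption 1.1 and $\max\{\kappa\sigma,\|x^\star\|\}\le S$. To guarantee $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon^2$:*

*(i) a span method needs at least $R^\star/24$ rounds, even with memory and unlimited messages;*

*(ii) it needs $\Omega(\kappa\log(S/\varepsilon))$ rounds if the operators are evaluated only at broadcast vectors;*

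*(iii) any method whatsoever needs a budget of at least $S^2/(4\varepsilon^2)$ client contacts.*

**Remark 4.4 (Scope of Theorem 4.1).** Some anonymity condition is needed, since a server that can address a few clients individually can store their control variates for them. The hard operators are discontinuous, which Assumption 1.2 allows. Against any given deterministic method, they can be taken smooth (Appendix D.1).

## 5 Conclusion

For span methods, client memory is necessary for saving communication when the operators contract only relative to the solution. When they contract everywhere, a logarithmic number of broadcast vectors can replace it, even if no client is ever seen twice. Two questions remain open under Assumption 1.1. We do not know whether a constant broadcast size allows a polynomial speedup. We also do not know whether the overhead of Theorem 3.1 can be achieved with ordinary local steps.

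## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Bauschke, H. H. and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.
- Bennett, C. H. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.
- Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.
- Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Rao, A. B., Sidford, A., and Vladu, A. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.
- Condat, L. and Richtárik, P. RandProx: Primal-dual optimization algorithms with randomized proximal updates. *ICLR*, 2023.
- Fitzpatrick, S. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1988.
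- Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020a.
- Karimireddy, S. P., Jaggi, M., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020b.
- Malinovsky, G., Kovalev, D., Gasanov, E., Condat, L., and Richtárik, P. From local SGD to local fixed-point methods for federated learning. *ICML*, 2020.
- Mangold, P., Durmus, A., Dieuleveut, A., Samsonov, S., and Moulines, E. Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389, 2024.
- Mishchenko, K., Malinovsky, G., Stich, S., and Richtárik, P. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
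- Park, J. and Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
- Rockafellar, R. T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1976.
- Solodov, M. V. and Svaiter, B. F. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
- Zhang, S., Choudhury, S., Stich, S. U., and Loizou, N. Communication-efficient gradient descent-accent methods for distributed variational inequalities: Unified analysis and local updates. *ICLR*, 2024. arXiv:2306.05100.
- Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

# Supplementary material

## A Notations and Basic Facts

For a random vector or scalar $X$, let $[X]=(\mathbb E\|X\|^2)^{1/2}$. This quantity satisfies the triangle inequality. If $u$ is the average of a fixed family $h$ over $m$ sampled clients, then

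$$[u-\bar h]\le\|h\|/\sqrt m.\tag{3}$$

We use one result on Nesterov's method (Nesterov, 2004, Section 2.2.1). Let $\varphi$ be 1-strongly convex and $\Lambda$-smooth, with minimizer $\lambda^\star$. After $m$ iterations from $0$, we have $\varphi(\lambda)-\varphi(\lambda^\star)\le\frac{\Lambda+1}{2}\|\lambda^\star\|^2\exp(-m/\sqrt\Lambda)$. Hence

$$\|\lambda-\lambda^\star\|^2\le2\Lambda\exp(-m/\sqrt\Lambda)\,\|\lambda^\star\|^2.\tag{4}$$

## B Analysis of Algorithm 1

Recovering $h$ from $x$ can magnify an error in $x$ by the factor $s$. So we do not track that error. We track the *backward error*

$$\beta_s(c,x)=\min_h\big\|(\mathrm{Id}+sB)(x,h)-c\big\|.$$

The minimum exists because the objective is continuous and at least $\|(x,h)-J_sc\|$. We call a minimizing pair $(x,h)$ a *witness*. The algorithm never computes it.

**Lemma B.1.** *Fix inputs $c$, $z=(x,h)$ and $u$. Set $s=s_\ell$ and $c^u=c-s(u-\bar h,0)$. The output $x^+$ of $\mathrm{Solve}_\ell(c,z,u)$ satisfies*

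$$[\beta_s(c^u,x^+)]\le\theta\,\|z-J_sc^u\|.$$

### B.1 Proof of Lemma B.1

Write $z^\circ=(x^\circ,h^\circ)=J_sc^u$ and $D=\|z-z^\circ\|$. We use induction on $\ell$.

**Base case.** We have $x^+=c^u_0-s\bar h$ and $x^\circ=c_0^u-s\bar h^\circ$, so $\|x^+-x^\circ\|\le sD$. Moreover,

$$(\mathrm{Id}+sB)(x^+,h^\circ)-c^u=\big(x^+-x^\circ,\ -s(x^+-x^\circ)\big).$$

The norm of this vector is at most $2sD=\theta D$.

**One inner iteration.** Let $\ell\ge1$, so that $s=Kt$. Put $\Delta_\nu=[z^\nu-z^\circ]$, and suppose that $\Delta_\nu\le D$, which holds for $\nu=0$.

The new sampling error is $\xi^\nu=(u^\nu-\bar h^\nu)-(u-\bar h)$. Applying (3) conditionally on the past gives

$$[t\xi^\nu]\le\eta\,[z^\nu-z]\le2\eta D.$$

The perturbed center of the recursive call is

$$\hat c^\nu:=c^\nu-t(u^\nu-\bar h^\nu,0)=\frac{c^u+(K-1)z^\nu}{K}-t(\xi^\nu,0).\tag{5}$$

Let $\hat z^\nu=J_t\hat c^\nu$ and $E_\nu=[z^\nu-\hat z^\nu]$. Since $z^\circ=J_t\big((c^u+(K-1)z^\circ)/K\big)$, nonexpansiveness gives

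$$[\hat z^\nu-z^\circ]\le(1-1/K)\Delta_\nu+2\eta D,\qquad E_\nu\le2\Delta_\nu+2\eta D.\tag{6}$$

Let $\beta^\nu=\beta_t(\hat c^\nu,x^{\nu+1})$. The induction hypothesis, applied conditionally on the inputs of the call, gives $[\beta^\nu]\le\theta E_\nu$. Take a witness $y^\nu$ and write

$$(\mathrm{Id}+tB)y^\nu=\hat c^\nu+\omega^\nu,\qquad\|\omega^\nu\|=\beta^\nu.$$

Then $\|y^\nu-\hat z^\nu\|\le\beta^\nu$.

The local map in step 3 is $\gamma/(\gamma+t)$-contractive. Its fixed-point equation rearranges to $a=A_i\big(x^{\nu+1}+(c_i^\nu-a)/t\big)$, so its fixed point is

$$\check h_i=(\mathrm{Id}+tA_i^{-1})^{-1}(c_i^\nu+tx^{\nu+1}).$$

The client parts of $y^\nu$ are given by the same formula with $c_i^\nu+\omega_i^\nu$ in place of $c_i^\nu$. So $\check z=(x^{\nu+1},\check h)$ satisfies $\|\check z-y^\nu\|\le\beta^\nu$, and therefore $\|\check z-\hat z^\nu\|\le2\beta^\nu$.

The number of local steps ensures that $\|z^{\nu+1}-\check z\|\le\theta\|z^\nu-\check z\|$. Thus

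$$[z^{\nu+1}-\hat z^\nu]\le2\theta E_\nu+\theta(1+2\theta)E_\nu\le4\theta E_\nu.$$

Together with (6), this gives

$$\Delta_{\nu+1}\le\Big(1-\frac1{2K}\Big)\Delta_\nu+3\eta D.$$

Since $6K\eta\le1$, the bound $\Delta_\nu\le D$ persists. Unrolling the recursion gives

$$\Delta_\nu\le\big(\exp(-\nu/(2K))+6K\eta\big)D.$$

**Discarding the history.** Take $\nu=n-1$. The last witness of the short step also serves for the long step. Indeed, $s=Kt$ and (5) give

$$(\mathrm{Id}+sB)y^\nu-c^u=(K-1)(z^\nu-y^\nu)-Kt(\xi^\nu,0)+K\omega^\nu.$$

The errors are magnified by $K$, whatever the size of $s$. Hence

$$\begin{aligned}[\beta_s(c^u,x^n)]&\le K\big((1+2\theta)E_\nu+2\eta D\big)\le K(3\Delta_\nu+5\eta D)\\&\le K\Big(\frac{3}{96K^2}+21K\eta\Big)D\le\frac{D}{16K}.\qquad\square\end{aligned}$$

### B.2 Proof of Theorem 2.1

**Accuracy.** Let $\varepsilon_j=2^{-j}S$ and

$$\Psi_j(x)=\|x-x^\star\|^2+N_j^2\|g(x)-g(x^\star)\|^2.$$

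We show by induction that $\mathbb E\Psi_j(\hat x^{j+1})\le\varepsilon_{j+1}^2$. Consider stage $j$, and write $s=s_L$.

In a cold stage, $c^u=z$ and $N_j\ge2^{j-1}$. So

$$[z-z^\star]\le\varepsilon_j+\gamma\sigma\le\varepsilon_j+S/N_j\le3\varepsilon_j.$$

In a warm stage, $N_{j-1}=N_j=\gamma=\sqrt\kappa$. So $\|z-z^\star\|^2=\Psi_{j-1}(\hat x^j)$, which gives $[z-z^\star]\le\varepsilon_j\le S/\sqrt\kappa$. By (3),

$$[c^u-z]\le2^{-j}\sqrt\kappa\,(\varepsilon_j+\sqrt\kappa\,\sigma)\le2\varepsilon_j.$$

In both cases,

$$[z-z^\star]\le3\varepsilon_j,\qquad[c^u-z^\star]\le3\varepsilon_j.\tag{7}$$

Since $J_sz^\star=z^\star$, we get $[z-J_sc^u]\le6\varepsilon_j$. Let $y=(\hat x^{j+1},h)$ be a witness for $\beta_s(c^u,\hat x^{j+1})$, and set $\tilde c=y+sBy$. Lemma B.1 gives

$$[\tilde c-z^\star]\le(3+6\theta)\varepsilon_j\le4\varepsilon_j.$$

Put $p_i=A_i^{-1}h_i$. Because $\sum_ig_i(x^\star)=0$, we have $\langle By,y-z^\star\rangle=\gamma\langle p-x^\star,g(p)-g(x^\star)\rangle$. Expanding the square and using (1),

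$$\|\tilde c-z^\star\|^2\ge s^2\|p-\hat x^{j+1}\|^2+\frac s{N_j}\Big(\|p-x^\star\|^2+\kappa\|g(p)-g(x^\star)\|^2\Big).$$

On the other hand, each $g_i$ is 2-Lipschitz and $1\le N_j^2\le\kappa$. So

$$\Psi_j(\hat x^{j+1})\le10N_j^2\|p-\hat x^{j+1}\|^2+2\Big(\|p-x^\star\|^2+\kappa\|g(p)-g(x^\star)\|^2\Big).$$

As $s\ge128N_j$, the right side is at most $\|\tilde c-z^\star\|^2/64$. Its expectation is at most $\varepsilon_j^2/4$, which completes the induction.

**Costs.** In stage $j$, we have $s_L=O(N_j)$ and $K^L=O(N_j)$. The calls at level $\ell\ge1$ perform $n^{L-\ell+1}$ rounds in total, each with $O(K^{2\ell})$ clients.

(i) The stage has $O(n^L)=O(N_j^{1+\delta})$ rounds. We have $N_j\le N$. Splitting the sum at $2^j=\sqrt\kappa$ gives $\sum_jN_j=O(R^\star)$.

(ii) A broadcast contains at most $nL+1$ vectors.

(iii) Since $n<K^2$, the recursion uses $O\big(\sum_\ell n^{L-\ell}K^{2\ell}\big)=O(N_j^2)$ contacts. A warm start uses $O(4^j)$ more. The sum over all stages is $O(S^2/\varepsilon^2)$.

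(iv) A contacted client makes $O\big(\sum_{\ell<L}(1+\gamma/s_\ell)\big)=O(\kappa/N_j)$ evaluations. So a stage has $O(\kappa N_j^\delta)$ sequential evaluations. $\square$

## C Analysis of Algorithm 2

For $c\in\mathcal H$, define the convex function

$$G_c(w)=\frac1M\sum_iF_i(p_i,a_i)-\langle c,v(w)\rangle.$$

The recursion maintains a relative-error condition of the type introduced by Solodov & Svaiter (1999).

**Lemma C.1.** *For every $c$ and $0\le\ell\le L$, the triple $w=\mathrm{Step}_\ell(c)$ satisfies*

$$2G_c(w)+t_\ell\|v(w)\|^2+\frac{\tau}{t_\ell}\|y(w)-c\|^2\le0.\tag{8}$$

### C.1 Proof of Lemma C.1

**Base case.** Let $t=1/2$, and abbreviate $y(w),v(w)$ to $y,v$. By construction, $y+tv-c=(0,\,t(c_0-x))$, whose norm is at most $t\|y-c\|$. Since $a_i=A_ip_i$, we have $G_c(w)\le\langle y-c,v\rangle$. Therefore

$$2tG_c(w)\le\|y+tv-c\|^2-t^2\|v\|^2-\|y-c\|^2\le-t^2\|v\|^2-\tfrac34\|y-c\|^2.$$

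**Averaging two steps.** Suppose that (8) holds at level $\ell$. Let $y^1,v^1,y^2,v^2$ be the images of $w^1,w^2$ under $y$ and $v$. Set $c'=c-rtv^1$ and $\tilde w=(w^1+w^2)/2$. Convexity and (8) give

$$\begin{aligned}2G_c(\tilde w)&\le G_c(w^1)+G_{c'}(w^2)-rt\langle v^1,v^2\rangle\\&\le-\frac{rt}2\|v^1+v^2\|^2-\frac\tau{2t}\Big(\|tv^1\|^2+\|y^1-c\|^2+\|y^2-c'\|^2\Big).\end{aligned}$$

We have $2(y(\tilde w)-c)=(y^1-c)+(y^2-c')-rtv^1$. So the last parenthesis is at least $\frac43\|y(\tilde w)-c\|^2$. It follows that $Q(\tilde w)\le0$, where

$$Q(w)=2G_c(w)+b\|v(w)\|^2+e\|y(w)-c\|^2.$$

**Shortening the description.** Restrict $w$ to have the same first component $x$ as $\tilde w$, and set

$$Q_\lambda(w)=Q(w)-b\|\bar a-\lambda\|^2.$$

The subtraction replaces the only term that couples the clients, $b\|\bar a\|^2$, by $2b\langle\lambda,\bar a\rangle-b\|\lambda\|^2$. So minimizing $Q_\lambda$ separates into the problems (2). Each of them is proper, lower semicontinuous and strongly convex. Hence $w(\lambda)=(x,p(\lambda),a(\lambda))$ is the unique minimizer.

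The objective in (2) is $2e$-strongly convex in $a$, even after minimizing over $p$. So $a_i(\lambda)$ is $(b/e)$-Lipschitz. The function

$$\varphi(\lambda)=-\frac1{2b}\min_wQ_\lambda(w)$$

is $\frac12\|\lambda\|^2$ plus a supremum of affine functions, and its gradient is $\lambda-\bar a(\lambda)$. It is therefore 1-strongly convex and $\Lambda$-smooth.

Since $Q_\lambda(w(\lambda))\le Q_\lambda(\tilde w)\le Q(\tilde w)\le0$, we have

$$Q(w(\lambda))\le b\|\nabla\varphi(\lambda)\|^2.\tag{9}$$

By (4), the final iterate satisfies $\Lambda\|\lambda-\lambda^\star\|\le\frac12\sqrt\tau\,\|\lambda^\star\|$. Using $\bar a(\lambda^\star)=\lambda^\star$, we obtain

$$\|\nabla\varphi(\lambda)\|\le\tfrac12\sqrt\tau\,\|\lambda^\star\|,\qquad\|\bar a(\lambda)\|\ge\tfrac12\|\lambda^\star\|.$$

So $\|\nabla\varphi(\lambda)\|^2\le\tau\|v(w)\|^2$ for $w=w(\lambda)$. Then (9) gives

$$2G_c(w)+rb\|v(w)\|^2+e\|y(w)-c\|^2\le0.$$

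Finally, $rb=t_{\ell+1}$, and $e\ge\tau/t_{\ell+1}$ because $4r^2\ge3$. $\square$

### C.2 Proof of Theorem 3.1

**Accuracy.** Consider stage $j$. Let $s=400N_j$ and $w=(x,p,a)=\mathrm{Step}_L(z)$, and write $v=v(w)$. Since $r^{2L}\ge3/4$, we have $t_L\ge s$. For every $z'\in\mathcal H$, Lemma C.1 gives

$$2G_{z'}(w)+\frac s2\|v\|^2\le2\langle z-z',v\rangle-\frac s2\|v\|^2\le\frac2s\|z-z'\|^2.$$

Take $z'=Z(q)$, and use this $q$ in the supremum defining each $F_i$. The linear terms average to

$$\frac1M\sum_i\big(\langle q,a_i\rangle+\langle p_i-q,A_iq\rangle\big)=\langle Z(q),v\rangle+\Big\langle x-q,\frac1M\sum_iA_iq\Big\rangle.$$

The last inner product vanishes for $q=x^\star$ and for $q=x$. For both choices,

$$\frac1{N_j}\|p-q\|^2+\frac1\gamma\|a-\gamma g(q)\|^2+\frac s2\|p-x\|^2\le\frac2s\|z-Z(q)\|^2.\tag{10}$$

With $q=x^\star$, this gives

$$\|x-x^\star\|^2\le2\|p-x^\star\|^2+2\|p-x\|^2\le\|z-z^\star\|^2/100.$$

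Suppose now that $N_j=\gamma=\sqrt\kappa$. Applying (10) for both choices of $q$ and using the triangle inequality,

$$\|Z(x)-z^\star\|\le200^{-1/2}\big(2\|z-z^\star\|+\|Z(x)-z^\star\|\big).$$

Hence $\|Z(x)-z^\star\|\le\|z-z^\star\|/6$.

As in the derivation of (7), we have inductively $\|z-z^\star\|\le3\varepsilon_j$. So $\|\hat x^{j+1}-x^\star\|\le\varepsilon_{j+1}$. If the next stage is warm, we also have $\|Z(\hat x^{j+1})-z^\star\|\le\varepsilon_{j+1}$, which is what the induction requires.

**Costs.** Given $c_i$, client $i$ recovers its part of a returned triple from two vectors. These are $(c_0,x)$ at level 0 and $(b\lambda-c_0,x)$ at higher levels. It can then compute its part of $c-rtv(w^1)$. So each unfinished call contributes at most two vectors, and a broadcast has at most $2L+3$.

A merge into level $\ell$ has $\Lambda=O(4^\ell L)$ and takes $O(2^\ell L^{3/2})$ rounds. There are $2^{L-\ell}$ such merges, and $2^L$ calls at level 0. The stage therefore takes $O(2^LL^{5/2})=O(N_j\log^{5/2}N)$ rounds. Summing over $j$ proves the theorem. $\square$

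## D Proofs of the Results of Section 4

### D.1 Proof of Theorem 4.1

The direction that would correct a client's drift will appear in every response of its operator, each time masked by a new direction. A client that holds only $k$ vectors cannot average the masks away.

**Construction.** Set $m=\lfloor\kappa/(160k)\rfloor$, $J=\lfloor\log_4(1/\varepsilon)\rfloor$ and $n=mJ$. Take an orthonormal basis

$$e_1,\dots,e_n,\quad f_1,\dots,f_n,\quad u_1,\dots,u_J.$$

Let $E_t=\mathrm{span}(e_1,\dots,e_t)$. Let $U$ be the reflection that fixes $E_n$ and negates its orthogonal complement. Index $t$ belongs to *phase* $j(t)=\lceil t/m\rceil$ and has weight $\alpha_t=4^{-j(t)}$. Define

$$x^\star=\sum_{t\le n}\alpha_te_t,\qquad w^\star=x^\star+\frac1{2\sqrt k}\sum_{j\le J}4^{-j}u_j,$$

$$w_t=\sum_{s<t}\alpha_se_s+\frac{\alpha_t}2(e_t+f_t)+\frac1{2\sqrt k}\sum_{j\le j(t)}4^{-j}u_j.$$

Call $p$ *sparse* if $p=v+\sum_s\lambda_sw_s$, where $v\in E_{n-1}$ and at most $k+1$ coefficients $\lambda_s$ are nonzero. The $f$-coordinates show that this representation is unique. The *level* of a sparse point is the least $t\ge1$ such that $v\in E_{t-1}$ and $\lambda_s=0$ for all $s>t$. Set

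$$\mathcal T_1(p)=\begin{cases}w_t&\text{if $p$ is sparse of level $t$},\\w^\star&\text{otherwise},\end{cases}\qquad\mathcal T_2=U\mathcal T_1U.$$

The point $x^\star$ is not sparse. So $\mathcal T(x^\star)=(w^\star+Uw^\star)/2=x^\star$.

**Assumption 1.2 holds.** By symmetry, it suffices to check $\mathcal T_1$, and only sparse points need checking. Let $p$ be sparse of level $t$, and set $\rho=\sum_{s>t}\alpha_s^2$. Then $\rho\le(m-1+m/15)\alpha_t^2$, and

$$X:=\|w_t-w^\star\|^2\le\rho+\alpha_t^2\Big(\frac12+\frac1{60k}\Big)\le2m\alpha_t^2.$$

Let $a=\lambda_t/2$. Let $b$ be half the sum of the $\lambda_s$ with $s<t$ in phase $j(t)$. This sum has at most $k+1\le2k$ nonzero terms.

In $p-x^\star$, keep only the coordinates $e_s$ with $s\ge t$, the coordinates $f_s$ of phase $j(t)$, and $u_{j(t)}$. By Cauchy–Schwarz, and then by minimizing over $b$ and over $a$,

$$\begin{aligned}\|p-x^\star\|^2&\ge\rho+\alpha_t^2\Big((1-a)^2+a^2+\frac{b^2}{2k}+\frac{(a+b)^2}k\Big)\\&\ge\rho+\alpha_t^2\Big((1-a)^2+a^2+\frac{a^2}{3k}\Big)\ge\rho+\alpha_t^2\Big(\frac12+\frac1{14k}\Big).\end{aligned}$$

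Consequently,

$$\|p-x^\star\|^2\ge X+\frac{\alpha_t^2}{20k}\ge\Big(1+\frac1{40km}\Big)X\ge\Big(1+\frac4\kappa\Big)X\ge\frac X{\chi^2}.$$

**Each round reveals at most one coordinate.** Suppose that the server's span lies in $E_r$, with $r<n$. Let $V$ be the span of its broadcast, and let $I$ be the set of levels of points of $V$. Nonzero vectors of $V$ with different levels are linearly independent. So $|I|\le k+1$, and $I\subset\{1,\dots,r+1\}$.

Every point of

$$W=V+\mathrm{span}\{w_t:t\in I\}$$

is sparse and has its level in $I$. Thus $\mathcal T_1(W)\subset W$, and client 1 never leaves $W$.

The reflection $U$ fixes the broadcast and preserves inner products. So each vector of client 2 is the image under $U$ of the corresponding vector of client 1. The averages are therefore orthogonal projections of vectors of $W$ onto $E_n$, and they lie in $E_{r+1}$.

After at most $m(J-1)$ rounds, the output misses the whole last phase. Since $\|x^\star\|^2\le m/15$, its squared error is at least $m16^{-J}>\varepsilon^2\|x^\star\|^2$. $\square$

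**Smooth operators.** A deterministic run evaluates $\mathcal T_1$ at finitely many points $p_a\ne x^\star$. Take smooth functions $\psi_a:\mathbb R^d\to[0,1]$, with $\psi_a(p_a)=1$ and with disjoint compact supports avoiding $x^\star$. Replace $\mathcal T_1$ by

$$p\mapsto w^\star+\sum_a\psi_a(p)\frac{\|p-x^\star\|}{\|p_a-x^\star\|}\big(\mathcal T_1(p_a)-w^\star\big),$$

and define $\mathcal T_2$ by reflection as before. This preserves Assumption 1.2 and leaves the run unchanged.

### D.2 Proof of Theorem 4.2

We run ProxSkip but update its control variates rarely, so that their history is short. The Lyapunov computation follows Mishchenko et al. (2022) and Condat & Richtárik (2023).

Fix $\pi\in[\kappa^{-1/2},1]$. Start from $x_i=0$ and $h_i=g_i(0)-\overline{g(0)}$. One iteration is as follows.

1. Compute $y_i=\mathcal T_i(x_i)+h_i$.
2. With probability $\pi$, communicate and set $x_i^+=\bar y$ for all $i$. Otherwise set $x_i^+=y_i$.
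3. If communication occurs, then with probability $1/(\pi^2\kappa)$ set $h_i^+=h_i+\pi(\bar y-y_i)$ for all $i$. In all other cases set $h^+=h$.

Let $\Delta=h-g(x^\star)$, which has mean zero, and let $\tilde y=y-\bar y$. Conditionally on the past,

$$\mathbb E\|x^+-x^\star\|^2=\|y-x^\star\|^2-\pi\|\tilde y\|^2,$$

$$\kappa\,\mathbb E\|\Delta^+\|^2=\kappa\|\Delta\|^2-2\langle\tilde y,\Delta\rangle+\pi\|\tilde y\|^2.$$

Also, $y_i-x^\star-\Delta_i=\mathcal T_i(x_i)-\mathcal T_i(x^\star)$. Hence $\Psi=\|x-x^\star\|^2+\kappa\|\Delta\|^2$ satisfies

$$\mathbb E\Psi^+=\|y-x^\star-\Delta\|^2+(\kappa-1)\|\Delta\|^2\le\chi\Psi.$$

Initially, $\Psi\le5\kappa\|x^\star\|^2$. So after $T=\lceil\kappa\Gamma\rceil$ iterations and a final averaging, the mean squared error is at most $\varepsilon^2\|x^\star\|^2/6$.

The expected numbers of communications and of updates of $h$ are $\pi T$ and $T/(\pi\kappa)$. Abort if either count exceeds six times its mean. By Markov's inequality, the run finishes with the required accuracy with probability at least $1/2$.

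To make the method stateless, let the server draw the coins. It broadcasts $\overline{g(0)}$, the current average and the length of the next epoch of local steps. For each earlier epoch that ended with an update of $h$, it also sends the length of that epoch and the averages at its two ends. A client recovers $h_i$ by replaying these epochs.

This takes at most $C\Gamma/\pi$ vectors, for an absolute constant $C$, and $O(\pi\kappa\Gamma)$ rounds. If $k\ge C\Gamma$, take $\pi=\max\{C\Gamma/k,\kappa^{-1/2}\}$. If $k<C\Gamma$, iterating $\mathcal T$ already gives the claimed bound. $\square$

### D.3 Proof of Theorem 4.3

Let $E_r$ denote the span of the first $r$ coordinate vectors.

**(i)** Suppose that the method uses $R\ge1$ rounds. Set $d=2R$, $\nu=\min\{R,\sqrt\kappa\}$, $\mu=2/\kappa$ and $a=\nu/\kappa$. Let $q\in(0,1)$ solve $q^{-1}-q=4/\nu$, so that $q\ge\exp(-2/\nu)$.

With the conventions $x_0=\zeta$ and $x_{d+1}=qx_d$, define for $i=1,2$

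$$g_i(x)_j=\mu x_j+\begin{cases}a\,x_{j+1}&\text{if $i+j$ is odd},\\-a\,x_{j-1}&\text{if $i+j$ is even}.\end{cases}$$

The linear part of $\mathcal T_i$ is block diagonal, with blocks of size at most two. Each block has norm at most $\sqrt{(1-\mu)^2+a^2}\le\chi$.

The solution is $x_j^\star=\zeta q^j$. Since $g_1(x^\star)=-g_2(x^\star)$,

$$\kappa\sigma=\kappa\|g_2(x^\star)\|=\sqrt{4+\nu^2}\,\|x^\star\|.$$

Choose $\zeta$ so that $\|x^\star\|=S/(\sqrt5\,\nu)$. The instance is then admissible.

Client 1 preserves $E_r$ for odd $r$, and client 2 preserves it for even $r$. So the output lies in $E_R$, and

$$\varepsilon\ge\frac{q^R\|x^\star\|}{\sqrt2}\ge\frac{S\exp(-2R/\nu)}{\sqrt{10}\,\nu}.$$

If $R\le\sqrt\kappa$, this gives $R\ge S/(24\varepsilon)\ge R^\star/24$. Otherwise,

$$1+\frac S{\varepsilon\sqrt\kappa}\le1+\sqrt{10}\exp(2R/\sqrt\kappa)\le\exp(4R/\sqrt\kappa),$$

so $R\ge R^\star/4$.

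**(ii)** Let $d=2R$, and give every client the operator $x\mapsto\chi(\zeta,x_1,\dots,x_{d-1})$. Then $\sigma=0$ and $x_j^\star=\zeta\chi^j$. Choose $\zeta$ so that $\|x^\star\|=S$. Without local steps, the output lies in $E_R$. So $\varepsilon\ge\chi^RS/\sqrt2$, which gives the claim.

**(iii)** Suppose that at most $n$ clients are contacted. Take $d=1$, $M=2n$ and $\mathcal T_i(x)=\chi x+b_i$, where the $b_i$ are independent and uniform in $\{\pm S/\kappa\}$. Then $x^\star=\kappa\bar b$, and every realization is admissible.

Given everything the method has observed, at least $n$ signs remain independent and uniform. The mean squared error is therefore at least $nS^2/M^2=S^2/(4n)$. Hence $n\ge S^2/(4\varepsilon^2)$. $\square$
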